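\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]{\bfseries Proof#1:} }{\hfill$\Box$\end{trivlist}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\sloppy
\title{Matrix Partial Inverses and List Decoding\\ in Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $\alpha\le n$ coupled key equations in $\alpha$ unknown
polynomials, with arbitrary moduli and with degrees at most $n$, can be
solved by arithmetic circuits (with zero tests) of polynomial size and
depth $O(\log n\cdot\log 2\alpha)$ over any field with at least $n$
elements. For fixed $\alpha$, this replaces the depth $O(\log^2 n)$ of
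general linear algebra by the optimal $O(\log n)$. Over sufficiently large
fields, the problem is in fact equivalent to multiplying a sequence of
matrices of size $\Theta(\alpha)$. Over finite fields of polynomial size,
we obtain list decoders of logarithmic arithmetic depth, which also run in
logarithmic space, for constant-rate Reed-Solomon codes at any fixed gap
from the Johnson radius and for folded Reed-Solomon codes at any fixed gap
from capacity.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

This paper is about the parallel complexity of the following problem, in
which $n\ge2$ and $1\le\alpha\le n$.

\begin{trivlist}\item{}{\bfseries Matrix Partial-Inverse Problem:}
Given are an $L\times J$ matrix $B(x)$ over $F[x]$, where $F$ is a field
and $L,J\le\alpha$, and monic moduli $m_1(x),\ldots,m_L(x)$. All these
polynomials have degree at most $n$. Fix integers $0\le d_i\le\deg m_i$
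and $0\le\sigma_j\le n$. Among all nonzero $\Lambda\in F[x]^J$ with
\begin{equation}\label{eqn:problem}
\deg\Big(\sum_{j}B_{ij}(x)\Lambda_j(x)\bmod m_i(x)\Big)<d_i
\end{equation}
for all $i$, find one whose \emph{degree}
$\max_j(\deg\Lambda_j+\sigma_j)$ is minimal.
\hfill$\Box$
\end{trivlist}

For $\alpha=1$, this is the partial-inverse problem of Yu and Loeliger
\cite{YL13}, which covers inversion modulo $m(x)$ and the key equation of
Berlekamp-Massey decoding. The case $J=1$ arises for interleaved
Reed-Solomon codes \cite{YL18}. Several unknown polynomials and general
moduli are needed for list decoding \cite{GS,ZGA,GW}, which is our main
application.

Algorithms of the Berlekamp-Massey type remove one discrepancy after the
other. We show that almost none of this sequential work is necessary.
Call $F$ \emph{large} if $|F|\ge n^\gamma$ for some fixed $\gamma>0$.
Infinite fields are large, and so is the alphabet of a Reed-Solomon code
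of length $n$.

\begin{theorem}\label{thm:main}
Over a large field of any characteristic, the Matrix Partial-Inverse
Problem is solved, for all inputs, by an arithmetic circuit of size
$n^{O(1)}$ and depth $O(\log n\cdot\log2\alpha)$. The circuit consists of
two parallel rounds of products of $n^{O(1)}$ matrices of size
$O(\alpha)$, and of further gates of total depth $O(\log n)$.
\end{theorem}

Conversely, if $|F|\ge16n^4$, then multiplying $n$ matrices of size
$w\le n$ reduces to the problem with $\alpha=2w$
(Theorem~\ref{thm:converse}). The factor $\log2\alpha$ can thus be improved
only by improving iterated matrix multiplication.

Over large finite fields of polynomial size, Theorem~\ref{thm:main} leads
to a list decoder of depth $O(\log n\cdot\log(2/\varepsilon))$ for
Reed-Solomon codes of rate $R\ge\varepsilon$, which corrects a fraction
$1-(1+\varepsilon)\sqrt R$ of errors (Theorem~\ref{thm:list}). For folded
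Reed-Solomon codes and fixed $\varepsilon$, a fraction $1-R-\varepsilon$
is corrected in depth $O(\log n)$ (Theorem~\ref{thm:folded}). For fixed
$\varepsilon$, both decoders run in deterministic logarithmic space
(Corollary~\ref{cor:boolean}).

As far as we know, the best published depth for these problems is no better
than $O(\log^2n)$, even for fixed $\alpha$. This is the depth of general
linear algebra \cite{BGH,Mul}. Exploiting Toeplitz structure as in
\cite{Pan} reduces the number of processors, but not the depth.

The closest earlier work concerns $\alpha=1$ and unbounded fan-in. Andrews
and Wigderson \cite{AW} computed greatest common divisors and modular
inverses in constant depth, in zero or large characteristic. They use
symmetric functions of the roots of scalar polynomials. Ferman
\cite{Ferman} proved that constant depth is impossible for Pad\'e
approximation in characteristic zero. To this end, he degenerated a Hankel
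determinant into an entry of a product of $2\times2$ matrices.
Theorem~\ref{thm:converse} is a matrix analog of that reduction, while
Theorem~\ref{thm:main} goes in the opposite direction.

The idea is this. A Toeplitz matrix is a convolution followed by a
restriction to an interval. We replace the restriction by a smooth weight
with two parameters $t$ and $y$. The weight is chosen such that the
resulting linear system is a three-term recurrence in the transform domain.
The recurrence gives an expansion around $t=0$, whereas the true
restriction is found at $t=1$, $y\to0$. However, the poles in $t$ do not
depend on the input, and passing from one point to the other is therefore a
fixed linear map.

Section~\ref{sec:Remarks} restates the problem in terms of Toeplitz
matrices. The central algorithm is given in Section~\ref{sec:Alg}, and list
decoding is treated in Section~\ref{sec:Decoding}. Sections~\ref{sec:Key}
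and~\ref{sec:Proof} prove Theorem~\ref{thm:main}, and
Section~\ref{sec:Converse} proves the converse. Polynomial remainder codes
and folded codes are covered in the appendix.

Some conventions are needed. A \emph{circuit} has constants from $F$,
gates $+,-,\times$ of fan-in two, and gates $a\mapsto a^{-1}$ with
$0^{-1}=0$. Thus $aa^{-1}$ is a zero test, and Boolean logic and selection
are available. A circuit without inversion gates is \emph{division-free}.
Integer parameters are built into the circuit, and coefficients are inputs.
All our circuits have size $n^{O(1)}$, so we usually state only the depth.
We write $[x^j]W$ for the coefficient of $x^j$ in $W$, and $Q^{[i]}$ for
the Hasse derivative defined by $Q(x,Z+V)=\sum_iQ^{[i]}(x,Z)V^i$.

\section{Remarks}
\label{sec:Remarks}

\subsection{General Remarks}

\begin{enumerate}
\item The vector $(\prod_im_i,0,\ldots,0)$ satisfies (\ref{eqn:problem}).
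The minimal degree is thus at most $(\alpha+1)n$.
\item Depth $\Omega(\log n)$ is necessary. Indeed, the minimal solution of
$\Lambda_1\equiv b\Lambda_2\bmod(x-1)$ reveals the sum of all coefficients
of $b(x)$.
\item A large field remains large if $n$ is replaced by $n^{O(1)}$. If it
is finite, it has an extension of bounded degree with more than any
prescribed polynomial number of elements. A gate over this extension is a
circuit of constant size over $F$. We will use such extensions freely.
\end{enumerate}

\begin{lemma}[Coefficient Extraction]\label{lem:coeff}
Let $F$ be large. Let $W$ be a Laurent polynomial in a bounded number of
auxiliary variables, with exponents bounded by $n^{O(1)}$, whose
coefficients depend on the input. If $W$ can be evaluated in depth $\Delta$
at any fixed nonzero values of these variables, then all its coefficients
can be computed in depth $O(\Delta+\log n)$, with no further inversions.
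\end{lemma}
\begin{proofof}{}
Evaluate $W$ in parallel on a grid of $n^{O(1)}$ points. By interpolation,
each coefficient is a fixed linear combination of the values.
\end{proofof}

In particular, a product of $n^{O(1)}$ such polynomials can be expanded in
depth $O(\log n)$.

\subsection{Reduction to Mosaic Toeplitz Matrices}

A matrix is \emph{mosaic Toeplitz of order $\alpha$} if its rows and its
columns can each be split into at most $\alpha$ intervals such that all
resulting blocks are Toeplitz. The blocks may be rectangular.

\begin{theorem}\label{thm:mosaic}
Let $A$ be mosaic Toeplitz of order $\alpha$ over a large field, with at
most $n$ rows and columns. The following can be computed in depth
$O(\log n\cdot\log2\alpha)$, by circuits of the form described in
Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] if $A$ is square, the powers $A^0,\ldots,A^n$ and the polynomial
$\det(I-sA)$, without divisions;
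\item[(b)] the rank of $A$ and a spanning set of its kernel.
\end{enumerate}
\end{theorem}

Part (a) also gives the determinant of $\sum_{i=1}^\alpha L_iU_i$ for given
$n\times n$ Toeplitz matrices $L_i$ and $U_i$, because this sum is the
Schur complement of an identity block in a mosaic Toeplitz matrix of order
$\alpha+1$. Over large fields, determinants of displacement rank $\alpha$
thus have formulas of size $n^{O(\log2\alpha)}$ in their generators.

\begin{proofof}{ of Theorem~\ref{thm:main} from Theorem~\ref{thm:mosaic}}
For each $\tau=0,\ldots,(\alpha+1)n$ in parallel, take as unknowns the
coefficients of polynomials $\Lambda_j$ and $q_i$ with
$\deg\Lambda_j\le\tau-\sigma_j$ and $\deg q_i\le\tau+n$. Impose
\[
[x^\ell]\Big(\sum_jB_{ij}\Lambda_j-q_im_i\Big)=0,
\qquad d_i\le\ell\le\tau+2n.
\]
This system is mosaic Toeplitz of order $2\alpha$. Since
$d_i\le\deg m_i$, it forces $q_i$ to be the quotient of
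$\sum_jB_{ij}\Lambda_j$ by $m_i$. Its nonzero solutions thus correspond
exactly to the nonzero solutions of (\ref{eqn:problem}) of degree at most
$\tau$. Select the least $\tau$ with a nonzero kernel, and select a nonzero
vector from its spanning set.
\end{proofof}

\section{The Algorithm}
\label{sec:Alg}

The heart of Theorem~\ref{thm:mosaic} is the computation of powers. Let $T$
be a square mosaic Toeplitz matrix of order $\alpha$ and size at most $n$.
After a common refinement, its rows and columns are split in the same way,
into $\beta\le2\alpha$ intervals of lengths $n_1,\ldots,n_\beta\ge1$. We
index them by the \emph{window}
\[
\Omega=\{(a,p): 1\le a\le\beta,\ 0\le p<n_a\}.
\]
There is a $\beta\times\beta$ matrix $f(z)=\sum_{|j|<n}f_jz^j$ such that
\[
T_{(a,p),(a',p')}=(f_{p-p'})_{a,a'},
\]
with unused entries set to zero. We identify the unit vector with index
$(a,p)$ with $z^pe_a\in F[z^{\pm1}]^\beta$, where $e_a$ is the $a$-th unit
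vector of $F^\beta$.

The algorithm uses auxiliary variables $s,t,y,z$ and the following
quantities, none of which depends on the entries of $T$:
\begin{align}
\theta_{a,p}&=y^{2p+1}+y^{2(n_a-p)-1}\qquad(p\in\mathbb Z),\label{eqn:theta}\\
D&=\diag\big(y^{2n_1-1},\ldots,y^{2n_\beta-1}\big),\\
g(t,y)&=\prod_{a=1}^{\beta}\ \prod_{|p|\le n^2}(1-t\theta_{a,p})^{n+1},
\label{eqn:g}\\
h&=\beta(2n^2+1)(n+1).
\end{align}
Note that $\deg_tg\le h$. Let $\kappa y^{-\nu}$ be the term of lowest
order in $g(1,y)$. We will see that $\kappa=\pm1$.

\begin{trivlist}\item{}{\bfseries Powering Algorithm:}\\
\textbf{Input:} $f(z)$, and $v(z)=z^{p_0}e_{a_0}$ with
$(a_0,p_0)\in\Omega$.\\
\textbf{Output:} $T^rv$ for $r=0,\ldots,n$.
\begin{enumerate}
\item For $k=-h,\ldots,h$, form the matrix
\[
M_k:=\begin{pmatrix}
I-sf(y^{2k}z)&-tD&-v(y^{2k}z)\\
tyI&0&0\\
0&0&ty
\end{pmatrix}
\]
with block rows and columns of sizes $\beta,\beta,1$.
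\item $P:=M_hM_{h-1}\cdots M_{-h}$ and $P':=M_{-1}\cdots M_{-h}$.
\item $S:=\sum_{j=0}^{2h+n}(I-P_{11})^j$.
\item $W:=g\cdot(P'_{13}-P'_{11}SP_{13})$.
\item \textbf{return}
$\kappa\sum_{i=h}^{2h}[s^rt^iy^{h-\nu}]\,W$ for $r=0,\ldots,n$.
\hfill$\Box$
\end{enumerate}
\end{trivlist}

The subscripts in steps 3 and 4 refer to blocks. All exponents in $W$ are
bounded by $n^{O(1)}$. Steps 1--4 are therefore carried out with field
elements in place of $s,t,y,z$, and step~5 uses Lemma~\ref{lem:coeff}.

Steps 2 and 3 are the two rounds of matrix products. A balanced tree
computes each product in depth $O(\log n\cdot\log2\beta)$. Everything else
has depth $O(\log n)$, and nothing is inverted.

\section{List Decoding Reed-Solomon Codes via a Matrix Key Equation}
\label{sec:Decoding}

Let $m(x)$ be the monic polynomial of degree $n$ whose roots are the
evaluation points of the code. The messages are the polynomials $C(x)$ with
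$\deg C<k$. As in \cite{YL13}, we represent the received word by its
interpolation polynomial $Y(x)$. Lagrange's formula and
Lemma~\ref{lem:coeff} give $m(x)$ and $Y(x)$ in depth $O(\log n)$. The
number of positions in which the codeword of $C$ agrees with the received
word is $\deg\gcd(Y-C,m)$.

\begin{theorem}\label{thm:list}
Let $F$ be large with $|F|\le n^{O(1)}$, let $1/n\le\varepsilon\le1$, and
let $\varepsilon n\le k\le n$. The list of all messages $C$ with
\begin{equation}\label{eqn:agree}
\deg\gcd(Y-C,m)\ge(1+\varepsilon)\sqrt{kn}
\end{equation}
can be computed in depth $O(\log n\cdot\log(2/\varepsilon))$.
\end{theorem}

We follow Guruswami and Sudan \cite{GS}, with the interpolation step
written as a system of key equations (cf.~\cite{ZGA}). For the root-finding
step, we use a formula of Furstenberg \cite{Fur}, whose value for shallow
circuits was pointed out in \cite{Factor}.

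\begin{lemma}[Root Finding]\label{lem:roots}
Let $F$ be as in Theorem~\ref{thm:list}, and let $Q(x,Z)\ne0$ have degree
$n^{O(1)}$. In depth $O(\log n)$, one can compute $n^{O(1)}$ polynomials
that include every $C\in F[x]$ with $\deg C<k$ and $Q(x,C)=0$.
\end{lemma}
\begin{proofof}{}
We first reduce to a simple root. Let $C$ have multiplicity $\pi e$, where
$\pi\ge1$ is a power of the characteristic and $e\ne0$ in $F$. Then
$Q=(Z^\pi-C^\pi)^eV$ with $V(x,C)\ne0$. Write
$Q=\sum_{i<\pi}Z^iQ_i(x,Z^\pi)$, and split $V$ in the same way. Then
$Q_i=(Z-C^\pi)^eV_i$, and $V_i(x,C^\pi)\ne0$ for some $i$. For this $i$,
the polynomial $G=Q_i^{[e-1]}$ satisfies
\[
G(x,C^\pi)=0,\qquad G^{[1]}(x,C^\pi)=eV_i(x,C^\pi)\ne0.
\]
The last polynomial has degree $n^{O(1)}$. It is thus nonzero at some $\xi$
in a fixed extension $F'$ of bounded degree. Put $\eta=C(\xi)^\pi$ and
\[
H(x,Z)=G(\xi+x,\eta+Z)/G^{[1]}(\xi,\eta).
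\]
Then $H=(Z-\phi)U$ with $\phi(x)=C(\xi+x)^\pi-\eta$, $\phi(0)=0$, and
$U(0,0)=1$.

In the power series ring $F'[[x/Z,Z]]$, we have
\[
\frac{Z}{Z-\phi}+\frac{ZU^{[1]}}{U}=\frac{ZH^{[1]}}{H}
=H^{[1]}\sum_{j\ge0}\frac{(Z-H)^j}{Z^j}.
\]
Taking the coefficient of $Z^{-1}$ gives
\begin{equation}\label{eqn:furstenberg}
\phi=\sum_{j\ge1}[Z^{j-1}]\,H^{[1]}(Z-H)^j.
\end{equation}
Every monomial $x^aZ^b$ in $Z-H$ has $2a+b\ge2$, so the $j$-th term has
order greater than $j/2$ in $x$. Since $\deg\phi<\pi k$, the terms with
$j\le2\pi k$ determine $\phi$. They are computed by Lemma~\ref{lem:coeff}.

From $\phi$ we get $C^\pi$, and then $C$ by taking $\pi$-th roots of
coefficients. Such a root is a power with an exponent below $|F'|$, which
takes depth $O(\log n)$. Finally, there are only $n^{O(1)}$ choices for
$(\pi,e,i,\xi,\eta)$, and we try all of them in parallel.
\end{proofof}

\begin{proofof}{ of Theorem~\ref{thm:list}}
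Let $a=\lceil(1+\varepsilon)\sqrt{kn}\rceil$; we may assume $a\le n$. Put
$\mu=\lceil1/\varepsilon\rceil$ and
$\ell=\lfloor\mu a/k\rfloor\le\mu/\varepsilon$. For
$Q(x,Z)=\sum_{j=0}^{\ell}\Lambda_j(x)Z^j$, consider the conditions
\begin{equation}\label{eqn:GS}
Q^{[i]}(x,Y)=\sum_{j\ge i}\binom ji Y^{j-i}\Lambda_j\equiv0\bmod m^{\mu-i}
\end{equation}
for $0\le i<\mu$, with $\sigma_j=jk$. This is a Matrix Partial-Inverse
Problem with $\alpha=O(\varepsilon^{-2})$, all $d_i=0$, and degrees
$n^{O(1)}$. Lemma~\ref{lem:coeff} sets it up, and Theorem~\ref{thm:main}
solves it.

The conditions (\ref{eqn:GS}) amount to $n\mu(\mu+1)/2$ linear equations.
The vectors $\Lambda$ of degree less than $\mu a$ form a space of dimension
\[
\sum_{j=0}^{\ell}(\mu a-jk)\ge\frac{\mu^2a^2}{2k}>\frac{n\mu(\mu+1)}2.
\]
Hence the minimal solution has degree less than $\mu a$.

If $C$ satisfies (\ref{eqn:agree}), then
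$Q(x,C)=\sum_iQ^{[i]}(x,Y)(C-Y)^i$ is divisible by $\gcd(Y-C,m)^\mu$ and
has degree less than $\mu a$. Thus $Q(x,C)=0$, and $C$ is among the
candidates of Lemma~\ref{lem:roots}.

It remains to discard duplicates and all candidates that are not messages
satisfying (\ref{eqn:agree}). Condition (\ref{eqn:agree}) can be tested by
Theorem~\ref{thm:main} with $\alpha=1$, because the minimal solution of
$(Y-C)\Lambda\equiv0\bmod m$ has degree $n-\deg\gcd(Y-C,m)$.
\end{proofof}

\section{Key Elements of the Proof}
\label{sec:Key}

We return to the Powering Algorithm. Let $\Theta$ be the operator on
$F[y^{\pm1},z^{\pm1}]^\beta$ defined by
\[
(\Theta u)(z)=y\,u(y^2z)+D\,u(y^{-2}z).
\]
By (\ref{eqn:theta}), we have $\Theta(z^pe_a)=\theta_{a,p}z^pe_a$. Let
$u=\sum_rs^ru_r$ be the unique power series in $s$ and $t$, with
coefficients in $F[y^{\pm1},z^{\pm1}]^\beta$, such that
\begin{equation}\label{eqn:resolvent}
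\big(I-t\Theta-sf(z)\big)\,u=v.
\end{equation}

We look at (\ref{eqn:resolvent}) in two ways. On the coefficients of $u$,
the operator $\Theta$ is diagonal. On the values $u(y^{2k}z)$,
multiplication by $f$ is block diagonal and $\Theta$ is block tridiagonal.

\begin{lemma}[Window Lemma]\label{lem:window}
We have $\kappa=\pm1$. For $r\le n$, the series $g\,u_r$ is a polynomial in
$t$ of degree at most $h$, and
\begin{equation}\label{eqn:window}
[y^{-\nu}]\,(g\,u_r)\big|_{t=1}=\kappa\,T^rv.
\end{equation}
\end{lemma}
\begin{proofof}{}
A \emph{walk} $\omega$ is a sequence $(a_0,p_0),\ldots,(a_r,p_r)$ that
starts at the index of $v$ and satisfies $|p_i-p_{i-1}|<n$. Its
\emph{value} is
\[
\operatorname{val}(\omega)=z^{p_r}e_{a_r}
\prod_{i=1}^r(f_{p_i-p_{i-1}})_{a_i,a_{i-1}},
\]
which does not involve $t$ or $y$. By the definition of $T$, the vector
$T^rv$ is the sum of the values of the walks that stay in $\Omega$.

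With $\Gamma=(I-t\Theta)^{-1}$, equation (\ref{eqn:resolvent}) gives
$u_r=\Gamma(f\Gamma)^rv$. Hence
\begin{equation}\label{eqn:walks}
g\,u_r=\sum_\omega\operatorname{val}(\omega)\,
\frac{g(t,y)}{\prod_{i=0}^r(1-t\theta_{a_i,p_i})},
\end{equation}
where the sum is over all walks. A walk has at most $n+1$ points, and they
satisfy $|p_i|\le(n+1)(n-1)<n^2$. Each fraction in (\ref{eqn:walks}) is
therefore the product (\ref{eqn:g}) with $r+1$ factors deleted. This proves
the claim about the degree.

Now set $t=1$. If $(a,p)\in\Omega$, both exponents in (\ref{eqn:theta}) are
positive, and the lowest term of $1-\theta_{a,p}$ is $1$. If
$(a,p)\notin\Omega$, one exponent is positive and the other is negative,
and the lowest term is $-y^{-e}$ with $e\ge1$. Thus $\kappa=\pm1$.

Deleting factors of the first kind leaves the lowest term $\kappa y^{-\nu}$
unchanged. Deleting any factor of the second kind raises the lowest
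exponent above $-\nu$. The coefficient of $y^{-\nu}$ in the fraction in
(\ref{eqn:walks}) is thus $\kappa$ if $\omega$ stays in $\Omega$, and it is
zero otherwise.
\end{proofof}

Recovering an exact value from such a limit by interpolation is a device
due to Bini \cite{Bini}. The next lemma trades a convolution for a
nearest-neighbor recurrence, much like the duality of Aubry and Andr\'e
\cite{AA}.

\begin{lemma}[Recurrence Lemma]\label{lem:recurrence}
We have $P_{11}\equiv I$ modulo the ideal $(s,t)$, and
\begin{equation}\label{eqn:shoot}
P'_{13}-P'_{11}P_{11}^{-1}P_{13}\equiv(ty)^hu \bmod t^{2h+1}.
\end{equation}
\end{lemma}
\begin{proofof}{}
Modulo $(s,t)$, the upper left block of $M_k$ is $I$ and the last two block
rows vanish. This gives the first claim.

Put $U_k=u(y^{2k}z)$. Substituting $y^{2k}z$ for $z$ in
(\ref{eqn:resolvent}) yields
\begin{multline}\label{eqn:three}
\big(I-sf(y^{2k}z)\big)U_k-tyU_{k+1}-tDU_{k-1}\\ =v(y^{2k}z).
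\end{multline}
Let $\tilde U_{-h},\ldots,\tilde U_h$ solve the equations (\ref{eqn:three})
for $|k|\le h$ with the boundary values $\tilde U_{\pm(h+1)}=0$. This
solution exists because the matrix of the system is the identity modulo
$(s,t)$.

The differences $E_k=U_k-\tilde U_k$ satisfy
\[
E_k=t\big(I-sf(y^{2k}z)\big)^{-1}(yE_{k+1}+DE_{k-1})
\]
for $|k|\le h$. By induction on $j$, $t^j$ divides $E_k$ whenever
$|k|\le h+1-j$. In particular,
\begin{equation}\label{eqn:trunc}
\tilde U_0\equiv u\bmod t^{h+1}.
\end{equation}

Written for stacked column vectors, the equations for $\tilde U$ say that
$M_k$ maps $(\tilde U_k,\tilde U_{k-1},1)$ to
$ty\,(\tilde U_{k+1},\tilde U_k,1)$. Apply $P$ and $P'$ to
$(\tilde U_{-h},0,1)$ and read off the first block:
\begin{align*}
P_{11}\tilde U_{-h}+P_{13}&=0,\\
P'_{11}\tilde U_{-h}+P'_{13}&=(ty)^h\tilde U_0.
\end{align*}
Eliminating $\tilde U_{-h}$ and using (\ref{eqn:trunc}) gives
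(\ref{eqn:shoot}).
\end{proofof}

\section{Proof of the Algorithm and of Theorem~\ref{thm:mosaic}}
\label{sec:Proof}

\subsection{Powers and Determinants}

By Lemma~\ref{lem:recurrence}, $S$ agrees with $P_{11}^{-1}$ in all terms
of total degree at most $2h+n$ in $s$ and $t$. Hence $W$ and $(ty)^hg\,u$
have the same coefficient of $s^rt^i$ for $r\le n$ and $i\le2h$. Step~5
therefore returns
\[
\kappa\sum_{i=0}^h[t^iy^{-\nu}]\,g\,u_r=\kappa^2\,T^rv=T^rv
\]
by Lemma~\ref{lem:window}. This proves the algorithm. Running it for all
unit vectors $v$ in parallel gives the powers in
Theorem~\ref{thm:mosaic}(a).

For the determinant, we use Chistov's identity \cite{Chistov}. Let $A_k$ be
the leading principal $k\times k$ submatrix of $A$, which is again mosaic
Toeplitz of order $\alpha$. By Cramer's rule,
\[
\sum_{r\ge0}(A_k^r)_{k,k}\,s^r=\frac{\det(I-sA_{k-1})}{\det(I-sA_k)}.
\]
Let $\chi(s)$ be the product over $k$ of these series, each truncated after
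$s^n$. Then $\chi(0)=1$, the product telescopes, and
\[
\det(I-sA)\equiv\chi(s)^{-1}\equiv\sum_{j=0}^n(1-\chi(s))^j\bmod s^{n+1}.
\]
The powers of all $A_k$ are computed in parallel, and Lemma~\ref{lem:coeff}
does the rest in depth $O(\log n)$.

\subsection{Ranks and Kernels}

Mulmuley's rank algorithm \cite{Mul} uses a diagonal scaling that destroys
the Toeplitz structure. The two-sided variant of \cite{DGL} preserves it.
With a new variable $w$, let
\[
A^\circ=\Phi^{-1}A\tp\Psi,\qquad
H=\begin{pmatrix}0&A\\A^\circ&0\end{pmatrix},
\]
where $\Phi$ and $\Psi$ are matrices $\diag(1,w,w^2,\ldots)$ of suitable
sizes. Since $A^\circ_{j,i}=w^{i-j}A_{i,j}$, the matrix $H$ is mosaic
Toeplitz of order $2\alpha$.

We claim that $\im H\cap\ker H=0$ over $F(w)$. Let the columns of $V$ be a
basis of $\im A$ over $F$. By the Cauchy-Binet formula,
\[
\det(V\tp\Psi V)=\sum_{\mathcal I}\det(V_{\mathcal I})^2\,
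w^{\sum_{i\in\mathcal I}i},
\]
where $\mathcal I$ runs over sets of rows, numbered from $0$. Among the row
bases of $V$, the greedy one is the only one with minimal index sum. The
determinant is thus nonzero.

Now $A^\circ Vc=0$ implies $V\tp\Psi Vc=0$ and hence $c=0$. So
$\im A\cap\ker A^\circ=0$. The same argument, with a basis of $\im A\tp$
and with $\Phi^{-1}$ in place of $\Psi$, gives $\im A^\circ\cap\ker A=0$.
The claim follows.

The whole space is therefore $\im H\oplus\ker H$, and $H$ is invertible on
$\im H$. Thus $\det(I-sH)=\sum_{j=0}^\rho c_js^j$ with $c_\rho\ne0$ and
$\rho=\rank H=2\rank A$. The matrix
\[
E=\sum_{j=0}^\rho c_jH^{\rho-j}
\]
vanishes on $\im H$ by the Cayley-Hamilton theorem, and it acts as $c_\rho$
on $\ker H$. Its columns thus span $\ker H$, and their lower parts span the
kernel of $A$ over $F(w)$. These lower parts are Laurent polynomials in
$w$. Since $A$ does not involve $w$, their coefficient vectors span the
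kernel of $A$ over $F$.

By part~(a) and Lemma~\ref{lem:coeff}, we can compute all $c_j$, and the
matrix $E$ for every candidate value of $\rho$, as Laurent polynomials in
$w$. Zero tests then select the true $\rho$. All calls of the Powering
Algorithm are made in parallel, so there are only two rounds of matrix
products. This completes the proofs of Theorems~\ref{thm:mosaic}
and~\ref{thm:main}.

\subsection{Bit Complexity}

For bit operations, the field need not be large. In particular, the first
claim below covers $F=\mathbb F_2$.

\begin{corollary}\label{cor:boolean}
Let $|F|\le n^{O(1)}$. For fixed $\alpha$, the Matrix Partial-Inverse
Problem can be solved in deterministic space $O(\log n)$, and by Boolean
circuits of polynomial size and depth $O(\log n\cdot\log^*n)$. For fixed
$\varepsilon$, the same holds for the decoding problems of
Theorems~\ref{thm:list} and~\ref{thm:folded}.
\end{corollary}
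\begin{proofof}{}
Work in an extension $F'$ of sufficiently large polynomial size, which can
be found by exhaustive search in logarithmic space. The kernel vectors
constructed above still lie over $F$. Take all nonzero elements of $F'$ as
interpolation points, so that the interpolation weights are, up to sign,
monomials in these points. The circuits can then be generated in
logarithmic space.

Each circuit consists of a bounded number of division-free stages of depth
$O(\log n)$, separated by inversions. An inversion acts on $O(\log n)$ bits
and is done by search or by a table. By Ben-Or and Cleve \cite{BC}, each
output of a division-free circuit of depth $\Delta$ is computed by a
program of length $4^\Delta$ with three registers. This program is
generated by a recursive traversal of the circuit that stores $O(1)$ bits
per level. Since a register has $O(\log n)$ bits, the space bound follows.

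By Jung's theorem \cite{Jung}, division-free integer circuits of polynomial
size and depth $O(\log n)$, on inputs with $n^{O(1)}$ bits, are simulated
by Boolean circuits of polynomial size and depth $O(\log n\cdot\log^*n)$.
To apply it to one stage, lift the elements of $F'$ to integer polynomials
and substitute a power of two with $n^{O(1)}$ bits for the variable.
Reading off the coefficients of the results and reducing them into $F'$
takes depth $O(\log n)$.
\end{proofof}

\section{A Converse}
\label{sec:Converse}

\begin{theorem}\label{thm:converse}
Let $w\le n$ and $|F|\ge16n^4$. The product $X_n\cdots X_1$ of $w\times w$
matrices over $F$ can be computed by one parallel round of $n^{O(1)}$
Matrix Partial-Inverse Problems, with $\alpha=2w$ and degrees at most
$2n+1$, together with a circuit of depth $O(\log n)$.
\end{theorem}
\begin{proofof}{}
It suffices to compute $X_n\cdots X_1e$ for each unit vector $e$. Denote
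the two halves of a vector of length $2w$ by superscripts, which are read
modulo~$2$. For a parameter $\zeta\ne0$ of multiplicative order at least
$2n$, put $x_i=\zeta^{-i}$. For $\Lambda\in F[x]^{2w}$, we require that
$\Lambda(0)=\lambda\cdot(e,0)$ for some $\lambda\in F$, and that
\begin{align}
\Lambda^{(j+1)}(x_{2j})&=0,\label{eqn:even}\\
\Lambda^{(j)}(x_{2j-1})&=X_j\Lambda^{(j+1)}(x_{2j-1})\label{eqn:odd}
\end{align}
for $j=1,\ldots,n$. By interpolation, these conditions take the form
$B\Lambda\equiv0\bmod x\prod_{i=1}^{2n}(x-x_i)$, where the $2w\times2w$
matrix $B$ is affine-linear in the $X_j$. We take all $\sigma_j=0$.

Write a solution of degree at most $n$ as
$\Lambda=\sum_{j=0}^n\lambda_j\zeta^{j^2}x^j$ with $\lambda_j\in F^{2w}$.
Then
\[
\zeta^{\lfloor i^2/4\rfloor}\Lambda(x_i)
=\sum_{j=0}^n\lambda_j\,\zeta^{\lfloor(2j-i)^2/4\rfloor}.
\]
With $\lambda_0=\lambda\cdot(e,0)$, conditions (\ref{eqn:even}) and
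(\ref{eqn:odd}) thus form a square linear system for
$\lambda_1,\ldots,\lambda_n$ whose coefficients are polynomials in $\zeta$
of degree at most $n^2$. At $\zeta=0$, this system is equivalent to
\[
\lambda_j^{(j+1)}=0,\qquad\lambda_j^{(j)}=X_j\lambda_{j-1}^{(j-1)}.
\]
Its determinant $\Delta(\zeta)$ therefore satisfies $\Delta(0)\ne0$. By
Cramer's rule, each coordinate of $\lambda_n^{(n)}/\lambda$ is a fraction
$N(\zeta)/\Delta(\zeta)$ with $\deg N,\deg\Delta\le\delta:=2wn^3$. Its
value at $\zeta=0$ is the corresponding coordinate of $X_n\cdots X_1e$.

If $\Delta(\zeta)\ne0$, the solutions of degree at most $n$ form a line, so
a minimal solution reveals $N(\zeta)/\Delta(\zeta)$. Solve the problem in
parallel for $4\delta+1$ admissible values of $\zeta$; at most $2n^2$ field
elements are not admissible. Let $b_\zeta$ be the values read off. They are
correct except at the at most $\delta$ roots of $\Delta$.

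The equations $N'(\zeta)=b_\zeta\Delta'(\zeta)$ have the nonzero solution
$(N',\Delta')=(N\Delta,\Delta^2)$, whose degree is at most $2\delta$.
Theorem~\ref{thm:main} with $\alpha=2$ finds a minimal solution in depth
$O(\log n)$. For this solution, $N'\Delta-N\Delta'$ has degree at most
$3\delta$ and at least $3\delta+1$ roots. Hence $\Delta'\ne0$ and
$N'/\Delta'=N/\Delta$. The value at zero is $[\zeta^i]N'/[\zeta^i]\Delta'$,
where $i$ is the order of $\Delta'$ at zero.
\end{proofof}

\section{Conclusion}

Over sufficiently large fields, $\alpha$ coupled key equations have the
same parallel complexity as a product of matrices of size $\Theta(\alpha)$,
up to a polynomial change of the length. For fixed $\alpha$, the depth is
logarithmic, and this carries over to the standard algebraic list decoders
over fields of polynomial size.

Our circuits are far larger than the sequential algorithms, and we have not
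removed the factor $\log^*n$ from the Boolean depth. Our method also does
not cover the recent decoders for unfolded Reed-Solomon codes beyond the
Johnson radius \cite{BCPZZ,Jeronimo}, whose root-finding step solves a
nonlinear differential equation.

\section*{Appendix: Extension to Polynomial Remainder Codes and Folded Codes}

The proof of Theorem~\ref{thm:list} does not use that $m(x)$ splits or is
squarefree (cf.~\cite{CH}). It applies to every monic $m(x)$ of degree $n$,
and hence to polynomial remainder codes. In that setting,
$m/\gcd(Y-C,m)$ is the error factor polynomial of \cite{YL13}.

Now let $\omega$ be a primitive element of $F$, let $n<|F|$, and let
$\varphi$ divide $n$. The folded Reed-Solomon code \cite{GR} encodes $C(x)$
with $\deg C<k$ as $\big(C(\omega^j)\big)_{0\le j<n}$, with $\varphi$
consecutive values forming one symbol.

\begin{theorem}\label{thm:folded}
Fix $\varepsilon>0$, and assume $\varphi\ge\lceil2/\varepsilon\rceil^2$ and
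$n<|F|\le n^{O(1)}$. The list of all messages that agree with a received
word in at least a fraction $k/n+\varepsilon$ of the symbols can be
computed in depth $O(\log n)$.
\end{theorem}
\begin{proofof}{}
We use the interpolation step of \cite{GW}. Assume
$k/n+\varepsilon\le1$, let $(y_j)$ be the received word, and put
$\ell=\lceil2/\varepsilon\rceil$ and $d=\lfloor n/\ell\rfloor$. Impose
\[
\Lambda_0(\omega^j)+\sum_{i=1}^{\ell}\Lambda_i(\omega^j)\,y_{j+i-1}=0
\]
whenever the positions $j,\ldots,j+\ell-1$ lie in one symbol. Take
$\sigma_0=0$ and $\sigma_i=k-1$ for $i\ge1$. After interpolating the
$y_{j+i-1}$, this is a Matrix Partial-Inverse Problem with $L=1$ and
$J=\ell+1$. Since $\ell(d+1)>n$, its minimal solution has degree less than
$d+k$.

For a message $C$ in the list, the polynomial
\begin{equation}\label{eqn:folded}
\Lambda_0(x)+\sum_{i=1}^{\ell}\Lambda_i(x)\,C(\omega^{i-1}x)
\end{equation}
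has degree less than $d+k$, and it has at least
\[
(k+\varepsilon n)(1-\ell/\varphi)\ge k+\varepsilon n/2\ge k+d
\]
roots. Hence it is zero. In particular, the largest index $e$ with
$\Lambda_e\ne0$ satisfies $e\ge1$.

At most $kd\le n^2$ elements $\xi$ satisfy $\Lambda_e(\xi\omega^j)=0$ for
some $0\le j<k$. The cubic extension of $F$ thus contains a nonzero $\xi$
that is not among them. Evaluating (\ref{eqn:folded}) at $x=\xi\omega^j$
then gives an affine recurrence of order $e-1$ for the values
$C(\xi\omega^j)$.

Try in parallel all $n^{O(1)}$ choices of $e$, $\xi$, and the $e-1$ initial
values. For each choice, products of $e\times e$ matrices give the values
for $0\le j<k$, and interpolation gives a candidate for $C$. Keep the
distinct candidates that are messages with the required agreement. Every
step has depth $O(\log n)$.
\end{proofof}

\end{document}
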